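\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\td}{\tilde\delta}

\title{Robust regression does need to know the corruption level.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nobody knows how much of their data is corrupt.
Jain, Orlitsky, and Ravindrakumar showed that for estimation in a known metric this costs only a constant factor, and asked whether their approach extends to regression and gradient descent.
This note shows that in general it does not, and determines what can be achieved instead.
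For least-squares regression with arbitrary covariates and any square-integrable tail bound on the labels, the optimal error rate is a concave function of the corruption level, and a learner that does not know the level attains essentially just one of its tangent lines.
With $n$ samples in $d$ dimensions, the loss is a factor $\Theta(\log(n/d))$ for sub-Gaussian labels and $\Theta((n/d)^{1/4})$ for tails decaying as $y^{-4}$.
If the adversary can only add samples, a single learner follows the whole curve. Yet two one-dimensional examples rule out a universal conversion for that adversary too.
\end{abstract}

\section{Motivation}

A robust algorithm learns from samples of which a fraction $\alpha$ is corrupt~\cite{Huber64}.
Typically it is given a bound $\beta\ge\alpha$ and guarantees an error $f(\beta)$, so a cautious user pays for corruption that is not there.

Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} removed this cost for estimation.
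By an argument akin to Lepski's method~\cite{Lepski91}, they turned any such estimator into one that is not given a bound and, for any chosen $\theta>1$ and $\epsilon>0$, has error at most
\begin{equation}\label{eq:jor}
c\cdot\max\{f(\theta\alpha),\epsilon\}\qquad\text{for all }\alpha\le\beta_{\max}.
\end{equation}
Here $c=2$ and $\beta_{\max}$ is the estimator's breakdown point.
They asked whether the approach generalizes to regression and gradient descent.
The obstacle is that their method compares candidate answers in a known metric, whereas the distance between two predictors depends on the unknown covariate distribution.

Several limits on adaptation are known.
\cite{JOR22} proved that mean estimators cannot adapt to the corruption level and the variance together.
\cite{LiuGao} found logarithmic adaptation costs in pointwise density estimation, and an impossibility when the smoothness is also unknown.
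Ignorance of the level also hurts confidence sets~\cite{LuoGao,DGKL26} and online pricing~\cite{CS26}.
For regression, \cite{KKM18} showed that robustly learning a linear predictor requires distributional assumptions, and~\cite{LiNeykov} derived minimax rates when the level is known and the metric is known up to constants.
We know of no earlier result showing that in least-squares prediction, ignorance of $\alpha$ alone rules out~\eqref{eq:jor}.

We prove such a result for all learners, regardless of running time or access to other algorithms.
As in~\cite{FW02,MVZ21}, the covariates are arbitrary, and the learner may output any predictor and competes with the best linear one.
The labels obey a known tail bound, which determines a concave function $f$.
Up to constant factors, and a logarithm in the $d/n$ term, the answer is geometric:
\begin{quote}
A learner that knows $\alpha$ has excess risk $f(\alpha+d/n)$.
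A learner that does not must replace $f$ by one of its tangent lines, and it may choose any of them.
\end{quote}
Consequently~\eqref{eq:jor} is attainable if and only if the labels are bounded.
Otherwise, every learner whose worst-case error on clean data vanishes as $n$ grows has worst-case error tending to \emph{infinity} at every fixed $\alpha>0$.
The best competitive ratio against learners that know $\alpha$ is $\Theta(\log(n/d))$ for sub-Gaussian labels, and $\Theta((n/d)^{2(k-2)/k^2})$ for tails decaying as $y^{-k}$, $k>2$. These ratios have no logarithmic slack.

The next section isolates the geometry in a puzzle.
Section~\ref{sec:app} proves the regression bounds, and shows that the loss is caused by the samples the adversary removes.
Section~\ref{sec:ext} gives counterexamples for adversaries that only add samples, one of them for gradient descent, and lists what remains open.

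\section{Skyline}\label{sec:sky}

An architect is hired to copy a skyline whose height at location $u\in(0,1]$ is $q(u)$.
She is fined for the copy's squared error.
After it is built, an insurer announces a rate $\alpha$ and charges her $\alpha$ times the square of its greatest height.
A bounded copy $g$ therefore costs
\[
\int_0^1(g-q)^2+\alpha\sup g^2 .
\]
Can she do nearly as well as if she knew the rate?

Assume that $q$ is nonnegative, non-increasing, positive on $(0,1)$, and scaled so that $\int_0^1q^2=1$.
For $u,s\ge0$ define
\[
f(u):=\int_0^{\min\{u,1\}}q^2
\qquad\text{and}\qquad
L_s(u):=su+\int_0^1(q^2-s)_+ .
\]
The function $f$ is concave, hence subadditive, and $f(u)\ge u$ on $[0,1]$.
The lines $L_s$ are its tangents. Indeed $q^2\le s+(q^2-s)_+$ and $q$ is monotone, so
\begin{equation}\label{eq:tan}
L_s\ge f\ \text{ for all }s,
\qquad\text{and}\qquad
L_s(u)=f(\beta)+s(u-\beta)\ \text{ for }s=q(\beta)^2 .
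\end{equation}
Together with $L_0\equiv1$, this gives $\min_sL_s(u)=f(u)$ for all $u>0$.

\begin{Lemma}\label{lem:sky}
For all $\alpha$, the copy $\min\{q,\sqrt s\}$ costs at most $L_s(\alpha)$, and every copy with $\sup|g|=h$ costs at least $L_{2h^2}(\alpha)/2$.
\end{Lemma}
\begin{proof}
For the first claim use $(q-\sqrt s)_+^2\le(q^2-s)_+$.
For the second use $(g-q)^2\ge(q-h)_+^2\ge(q^2-2h^2)_+/2$, which follows from $2(q-h)^2-(q^2-2h^2)=(q-2h)^2$.
\end{proof}

An informed architect thus pays between $f(\alpha)/2$ and $f(\alpha)$.
This much is classical: it is the formula for the $K$-functional between $L^2$ and $L^\infty$~\cite{Holmstedt70}, and~\eqref{eq:tan} is the variational formula for conditional value at risk~\cite{RU00}.
An uninformed architect must commit to one tangent.

To find the best one, for $\delta\in(0,1]$ let $\kappa=\kappa(\delta)$ solve
\[
L_\kappa(0)=\kappa f(\delta).
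\]
The solution exists and is unique because $s\mapsto L_s(0)$ is continuous, non-increasing, and starts at 1.

\begin{Lemma}\label{lem:kappa}
Every $s$ satisfies $s\ge\kappa$ or $L_s(0)\ge\kappa f(\delta)$, and
\[
\kappa\le\inf_s\max_{\delta\le u\le1}\frac{L_s(u)}{f(u)}\le2\kappa .
\]
\end{Lemma}
\begin{proof}
If $s<\kappa$ then $L_s(0)\ge L_\kappa(0)=\kappa f(\delta)$.
Hence the ratio is always at least $\kappa$ at $u=1$ or at $u=\delta$.
Conversely, $L_\kappa(u)=\kappa(f(\delta)+u)\le2\kappa f(u)$ on $[\delta,1]$.
\end{proof}

Two skylines will serve as examples, both with $\delta\to0$.
If $q(u)^2=\ln(1/u)$, then $f(u)=u\ln(e/u)$ and $L_s(0)=e^{-s}$, so $\kappa=\Theta(\log(1/\delta))$.
If $q(u)^2=\gamma u^{\gamma-1}$ for a fixed $\gamma\in(0,1)$, then $f(u)=u^\gamma$.
The tangent at $\beta$ has slope $\gamma\beta^{\gamma-1}$ and intercept $(1-\gamma)\beta^\gamma$, so $\kappa$ is the slope at $\beta=\gamma\delta^\gamma/(1-\gamma)$, namely $\Theta(\delta^{-\gamma(1-\gamma)})$.

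\section{Regression applications}\label{sec:app}

Let $\cP$ consist of all distributions of $(X,Y)\in\reals^d\times\reals$ such that $\Pr(|Y|>q(u))\le u$ for all $u\in(0,1]$.
The first example above gives sub-Gaussian labels, and the second, with $\gamma=1-2/k$, gives tails of order $y^{-k}$.
Since $|Y|$ is stochastically dominated by $q(U)$ for uniform $U\in(0,1]$,
\begin{equation}\label{eq:dom}
\E(Y^2-s)_+\le L_s(0).
\end{equation}
A predictor $g:\reals^d\to\reals$ has risk $R(g):=\E(g(X)-Y)^2$ and \emph{excess risk} $R(g)-\inf_wR(\langle w,\cdot\rangle)$.
A distribution is \emph{noiseless} if $Y=\langle w,X\rangle$ for some $w$. The excess risk is then just $R(g)$.

After $n$ independent samples are drawn from $P\in\cP$, an adversary overwrites at most $\alpha n$ of them, where $\alpha\le1/2$, with values that may depend on all the samples.
A \emph{replacing} adversary also chooses the positions after seeing the samples.
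An \emph{additive} adversary chooses them independently of the samples, so as in Huber's model, it merely adds outliers to a clean sample.

A \emph{learner} maps the result, possibly at random, to a predictor $\hat g$. It may depend on $n$, $d$, and $q$.
Let $\cE(\alpha)$ and $\cE^+(\alpha)$ be the supremum of its expected excess risk over $P$ and over replacing and additive adversaries, respectively.
Both are non-decreasing, and they agree at 0.
Assume $d\le n/2$ and write
\[
\delta:=d/n,\qquad\td:=\delta\ln(e/\delta).
\]

\begin{Theorem}\label{thm:main}
There is a universal constant $C$ such that for all $q$, $n$, and $d$:
\begin{enumerate}
\item[(a)] For every learner there is an $s\ge0$ such that for all $\alpha\le1/2$,
\[
\cE(\alpha)\ge L_s(\alpha+\delta)/136
\qquad\text{and}\qquad
\cE^+(\alpha)\ge f(\alpha+\delta)/20 .
\]
This holds even if $\cP$ is restricted to noiseless distributions.
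\item[(b)] For every $s\ge0$ there is a learner such that for all $\alpha\le1/2$,
\[
\cE(\alpha)\le C\,L_s(\alpha+\td)
\qquad\text{and}\qquad
\cE^+(\alpha)\le C\big(f(\alpha)+L_s(\td)\big).
\]
\end{enumerate}
\end{Theorem}

\paragraph{No learner beats a tangent.}
Let $Z_p:=q(U)\mathbf 1\{U\le p\}$, the top part of the skyline.
It obeys the tail bound, and $\E Z_p^2=f(p)$.
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.
We will use the following observation several times.
\begin{quote}
$(*)$ If $Q=(1-\eta)P+\eta N$ for a distribution $N$ and $\eta\le\alpha/4$, then an additive adversary can bring a sample from $P$ within total variation distance $1/4$ of $Q^n$.
\end{quote}
It marks each position with probability $\eta$ and redraws the marked ones from $N$, unless there are more than $\alpha n$ of them. By Markov's inequality, that has probability at most $1/4$.

The first lemma uses standard arguments.

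\begin{Lemma}\label{lem:base}
Every learner has $\cE(0)\ge f(\delta)/4$ and $\cE^+(\alpha)\ge f(\alpha+\delta)/20$.
\end{Lemma}
\begin{proof}
Draw $w$ uniformly from $\{\pm1\}^d$.
Let $X=Z_{\delta/2}\mathbf e_J$ for an independent uniform index $J$, and $Y=\langle w,X\rangle$.
Each coordinate $j$ vanishes in all $n$ samples with probability $(1-\frac1{2n})^n\ge1/2$.
In that case $w_j$ remains uniform given the sample, and the expected squared error given $J=j$ is at least $f(\delta/2)$.
Hence $\cE(0)\ge f(\delta/2)/2\ge f(\delta)/4$.

For $\alpha>0$ let $p=\alpha/4$, let $P_\pm$ be the law of $(Z_p\mathbf e_1,\pm Z_p)$, and let $N_\pm$ be $P_\pm$ conditioned on $Y\ne0$.
Then
\[
Q:=\frac{P_++pN_-}{1+p}=\frac{P_-+pN_+}{1+p}.
\]
The risks of any predictor under $P_+$ and $P_-$ sum to at least $2f(p)$.
So for one of the signs, the risk is at least $f(p)$ with $Q^n$-probability at least $1/2$.
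By $(*)$, $\cE^+(\alpha)\ge f(p)/4\ge f(\alpha)/16$.
Finally, $f(\alpha+\delta)\le f(\alpha)+f(\delta)\le20\,\cE^+(\alpha)$.
\end{proof}

The next lemma turns the adversary into the insurer.
Accuracy on clean data forces a large prediction at some rare covariate.
The adversary can then conceal that this covariate is in fact common, and that its label is zero.

\begin{Lemma}\label{lem:lower}
For every learner there is an $s$ such that $L_s(\alpha+\delta)\le136\,\cE(\alpha)$ for all $\alpha\le1/2$.
\end{Lemma}
\begin{proof}
If $8\cE(0)\ge1$, take $s=0$.
Otherwise define $\beta<1$ by $f(\beta)=8\cE(0)$, and let $s=q(\beta)^2$.
By Lemma~\ref{lem:base}, $\beta\ge\delta$.

Run the learner on a clean sample from the law $P_0$ of $(Z_\beta\mathbf e_1,Z_\beta)$.
For $u\le\beta$, if $|\hat g(q(u)\mathbf e_1)|<\sqrt s/2$, then the squared error at this covariate exceeds $q(u)^2/4$.
If this had probability above $1/2$ for every $u\le\beta$, integrating would give $\cE(0)>f(\beta)/8$, a contradiction.
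Hence some fixed $x$ satisfies
\[
\Pr\big(|\hat g(x)|\ge\sqrt s/2\big)\ge1/2 .
\]

Suppose $\alpha\ge8\beta$.
Under $P_1$, let $Y=0$, and let $X=x$ with probability $\alpha/8$ and $X=0$ otherwise.
Given a sample from $P_1$, the adversary draws an independent sample from $P_0$, and substitutes it if the two differ in at most $\alpha n$ positions.
They can differ only where one of them is not $(0,0)$, which at each position has probability at most $\alpha/8+\beta\le\alpha/4$.
So the substitution fails with probability at most $1/4$.
With probability at least $1/4$, therefore, $|\hat g(x)|\ge\sqrt s/2$ and the risk under $P_1$ is at least $\alpha s/32$.
Thus $\alpha s\le128\,\cE(\alpha)$.

If $\alpha<8\beta$ the same bound holds, since $\alpha s\le8\beta q(\beta)^2\le8f(\beta)=64\,\cE(0)$.
In both cases, by~\eqref{eq:tan} and $\beta\ge\delta$,
\[
L_s(\alpha+\delta)\le f(\beta)+\alpha s\le136\,\cE(\alpha).\qedhere
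\]
\end{proof}

All the genuine distributions used were noiseless, so part (a) is proved.

\paragraph{Every tangent is attained.}
For $s=0$, predict 0.
Otherwise let $\tau=\sqrt s$, and let $[v]_t$ denote $v$ clipped to $[-t,t]$.
Separating the cases $y\le t$ and $y>t$ when $v>t$, and symmetrically when $v<-t$, shows the first of the following inequalities. The second is immediate.
\begin{equation}\label{eq:clip}
([v]_t-y)^2\le(v-y)^2+(y^2-t^2)_+,
\qquad
2t(|y|-t)_+\le(y^2-t^2)_+ .
\end{equation}

The learner first forces the observed labels under the skyline.
It ranks them by decreasing absolute value, breaking ties by position, and replaces the label $y$ of rank $r$ by
\[
y':=[y]_{\min\{\tau,\;q(r/(12n))\}} .
\]
It then aggregates the class
\[
\cG:=\{x\mapsto[\langle w,x\rangle]_t:\ w\in\reals^d,\ 0\le t\le\tau\}
\]
by a midpoint variant of Audibert's star algorithm~\cite{Audibert07,LRS15,KRV24}.
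Identify each function with its values at the $n$ observed covariates, and let $\|\cdot\|$ be the Euclidean norm.
Up to an additive $s$, let $g_1\in\cG$ minimize $\|g-y'\|^2$, and let $g_2\in\cG$ minimize $\|g-y'\|^2-\|g-g_1\|^2/4$.
Rational $w$ and $t$ suffice, so the choices can be made measurable.
The output is $\hat g:=(g_1+g_2)/2$.

The next two lemmas follow the offset method of~\cite{LRS15}.

\begin{Lemma}\label{lem:mid}
For every $g\in\cG$, $\ \|\hat g-y'\|^2+\|\hat g-g\|^2/10\le\|g-y'\|^2+s$.
\end{Lemma}
\begin{proof}
By the parallelogram law and the choice of $g_1$ and $g_2$,
\begin{align*}
\|\hat g-y'\|^2+\tfrac18\|g_2-g_1\|^2
&=\tfrac12\|g_1-y'\|^2+\tfrac12\big(\|g_2-y'\|^2-\tfrac14\|g_2-g_1\|^2\big)\\
&\le\|g-y'\|^2-\tfrac18\|g-g_1\|^2+s .
\end{align*}
Since $\hat g-g=\frac12(g_2-g_1)+(g_1-g)$, Cauchy--Schwarz gives $\|\hat g-g\|^2\le\frac54(\|g_2-g_1\|^2+\|g_1-g\|^2)$.
\end{proof}

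Write $P\ell$ for the mean of a function $\ell$, and $P_m\ell$ for its average over $m$ independent samples $z_i\sim P$.

\begin{Lemma}\label{lem:unif}
Suppose that a class of $[-1,1]$-valued functions has, for every sample, an $\eta$-cover of size at most $N$ in $L^1(P_m)$.
Then for $0<\lambda\le1$,
\[
\E\sup_\ell\big(P\ell-P_m\ell-\lambda P_m\ell^2\big)\le6\eta+\frac{9\ln N}{2\lambda m}.
\]
\end{Lemma}
\begin{proof}
With $\phi=\ell+\lambda\ell^2/2$, the bracket equals $(P-P_m)\phi-\frac\lambda2(P+P_m)\ell^2$.
Introducing a second sample and random signs $\sigma_i$ bounds the expectation by
\[
\frac2m\,\E\sup_\ell\sum_{i=1}^m\Big(\sigma_i\phi(z_i)-\frac\lambda2\ell(z_i)^2\Big).
\]
Condition on the $z_i$.
Each summand is 3-Lipschitz in $\ell(z_i)$, so passing to the cover, which we may take to be $[-1,1]$-valued, costs $6\eta$.
Let $\mu=4\lambda/9$.
As $|\phi|\le\frac32|\ell|$, the sum $S$ of each cover element satisfies
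\[
\E e^{\mu S}\le\exp\Big(\big(\tfrac98\mu^2-\tfrac12\mu\lambda\big)\sum_i\ell(z_i)^2\Big)=1 .
\]
Hence $\E\max S\le(\ln N)/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $a=\lfloor\alpha n\rfloor$, and let $K$ be the set of untouched positions.
For a replacing adversary let $G=\{1,\dots,n\}$ and $b=a$.
For an additive one, condition on $K$, and let $G=K$ and $b=0$.
In both cases the $m:=|G|\ge n/2$ genuine samples $(X_i,Y_i)$, $i\in G$, are independent draws from $P$, and $|G\setminus K|\le b$.

Fix $w$. We compare $\hat g$ with
\[
g:=[\langle w,\cdot\rangle]_t,\qquad t:=\min\{\tau,q(\alpha)\},
\]
where $t=\tau$ if $\alpha=0$.
Write $\bar Y=[Y]_\tau$, and abbreviate $g_i=g(X_i)$ and $\hat g_i=\hat g(X_i)$.

\emph{Inserted samples are cheap.}
Over the at most $a$ overwritten positions, the squared values of $g$ sum to at most $at^2\le nf(\alpha)$.
The squared modified labels there sum to at most $\sum_{r\le a}q(r/(12n))^2\le12nf(\alpha)$.
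These positions thus contribute at most $26nf(\alpha)$ to the right side of Lemma~\ref{lem:mid}, and a nonnegative amount to its left side. So
\begin{equation}\label{eq:kept}
\sum_{i\in K}\Big((\hat g_i-y_i')^2-(g_i-y_i')^2+\tfrac1{10}(\hat g_i-g_i)^2\Big)\le26nf(\alpha)+s .
\end{equation}

\emph{Untouched labels barely change.}
We claim that $\Delta:=\sum_{i\in K}(y_i'-\bar Y_i)^2$ satisfies $\E\Delta\le nf(\alpha)+s$.
Rank the genuine labels in $G$ by the learner's rule.
If $a\ge1$, let $v=q(\alpha)^2$.
The $a$ largest labels contribute at most the sum of their squares, which is at most $av+\sum_{i\in G}(Y_i^2-v)_+$.
By~\eqref{eq:dom} and~\eqref{eq:tan}, this has expectation at most $nL_v(\alpha)=nf(\alpha)$.

An untouched label of genuine rank $j>a$ has observed rank at most $j+a<2j$.
It contributes at most $s$, and contributes nothing unless $j$ genuine labels exceed $q(j/(6n))$ in absolute value.
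That has probability at most $\binom mj(j/(6n))^j\le(e/6)^j$.
These probabilities sum to less than 1, proving the claim.

\emph{Removed samples cost $\cO(s)$ each.}
Replacing $y_i'$ by $\bar Y_i$ changes a summand of~\eqref{eq:kept} by
\[
2(\hat g_i-g_i)(y_i'-\bar Y_i)\le\tfrac1{20}(\hat g_i-g_i)^2+20(y_i'-\bar Y_i)^2 .
\]
Since $\hat g$, $g$, and $\bar Y$ lie in $[-\tau,\tau]$, each $i\in G\setminus K$ contributes at most $5s$ to the following sum. Therefore
\begin{equation}\label{eq:genuine}
\E\sum_{i\in G}\Big((\hat g_i-\bar Y_i)^2-(g_i-\bar Y_i)^2+\tfrac1{20}(\hat g_i-g_i)^2\Big)
\le46nf(\alpha)+21s+5sb .
\end{equation}

\emph{From samples to risk.}
For each midpoint $h$ of two functions in $\cG$, let
\[
\ell_h(X,Y):=\frac{(h(X)-\bar Y)^2-(g(X)-\bar Y)^2}{4s}.
\]
Then $|\ell_h|\le1$ and $|\ell_h-\ell_{h'}|\le|h-h'|/\tau$.
In particular $s\ell_h^2\le(h-g)^2$, so the sum in~\eqref{eq:genuine} is at least $4sm\,(P_m\ell_{\hat g}+P_m\ell_{\hat g}^2/80)$.

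By~\cite{Haussler95}, a $[0,1]$-valued class of pseudo-dimension at most $d$ has an $\eta$-cover of size at most $e(d+1)(2e/\eta)^d$ in $L^1$ of any distribution.
After rescaling, this applies to the functions $[\langle w,\cdot\rangle]_\tau$, which are a fixed monotone function of a $d$-dimensional linear class.
Clipping further at $t$ is 1-Lipschitz in both the argument and $t$.
Discretizing $t$ and taking pairs therefore covers the $\ell_h$ with $\ln N=\cO(d\ln(e/\eta))$.
Lemma~\ref{lem:unif}, with $\eta=\delta$ and $\lambda=1/80$, now gives
\[
4s\,\E P\ell_{\hat g}=\cO\big(f(\alpha)+s(b/n+\td)\big).
\]

It remains to undo the clipping. By~\eqref{eq:clip} and~\eqref{eq:dom},
\begin{align*}
R(\hat g)-R(g)&\le4sP\ell_{\hat g}+4\tau\,\E(|Y|-\tau)_+\le4sP\ell_{\hat g}+2L_s(0),\\
R(g)-R(\langle w,\cdot\rangle)&\le L_{t^2}(0)\le\max\{L_s(0),f(\alpha)\}.
\end{align*}
As $w$ was arbitrary, the expected excess risk is $\cO(f(\alpha)+L_s(b/n+\td))$.
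Setting $b=0$ gives the additive bound. The replacing bound follows from $b\le\alpha n$ and $f\le L_s$.
\end{proof}

\paragraph{The price of ignorance.}
Let $\cE^*(\alpha)$ be the infimum of $\cE(\alpha)$ over all learners, the best error when $\alpha$ is known.
Optimizing $s$ in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:known}
f(\alpha+\delta)/136\le\cE^*(\alpha)\le Cf(\alpha+\td).
\end{equation}
Against additive adversaries, the single learner with $s=q(\td)^2$ has error $\cO(f(\alpha+\td))$ for all $\alpha$ simultaneously. By part (a), this is optimal up to constants and the logarithm in $\td$.
Against replacing adversaries, there is a dichotomy.

\begin{Corollary}\label{cor:dich}
Fix $d$ and $q$, and let $n\to\infty$.
If $q$ is bounded, some learner has $\cE(\alpha)=\cO(f(\alpha))+o(1)$ uniformly in $\alpha$.
If $q$ is unbounded, every sequence of learners with $\cE(0)\to0$ has $\cE(\alpha)\to\infty$ for every $\alpha>0$.
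\end{Corollary}
\begin{proof}
If $q$ is bounded, take $s=\sup q^2$, for which $L_s(u)=su$.
Otherwise $L_s(0)$ is positive and non-increasing in $s$.
So $\cE(0)\to0$ forces the slopes in part (a) to tend to infinity, while $\cE(\alpha)\ge s\alpha/136$.
\end{proof}

In particular, for unbounded $q$ and any fixed $c$, $\theta$, and $\beta_{\max}$, no sample size allows~\eqref{eq:jor} once $\epsilon$ is small.
By part (a), the requirement at $\beta_{\max}$ bounds $s$, and the requirement at 0 then fails.

To find the exact order of the loss, we remove the logarithm from~\eqref{eq:known} at $\alpha=0$ by adapting the leave-one-out argument of~\cite{FW02,MVZ21}.

\begin{Lemma}\label{lem:clean}
$\cE^*(0)\le4f(\delta)$.
\end{Lemma}
\begin{proof}
Let $\tau=q(\delta)$ and $s=\tau^2$.
To predict at $x$, clip the labels at $\tau$, append the pair $(x,0)$, fit least squares, and clip the fitted value at $x$ to $[-\tau,\tau]$.

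Take $n+1$ independent samples, with label vector $Y$ and clipped label vector $\bar Y$.
Let $H$ be the orthogonal projection onto the column space of their covariate matrix, so $0\le H_{ii}\le1$ and $\sum_iH_{ii}\le d$.
Let $v=H\bar Y$ and $D_i=(Y_i^2-s)_+$.
The prediction for sample $i$ from the others is $p_i=[v_i-H_{ii}\bar Y_i]_\tau$, which is within $\tau H_{ii}$ of $[v_i]_\tau$.
By~\eqref{eq:clip},
\[
(p_i-Y_i)^2\le([v_i]_\tau-Y_i)^2+\tau H_{ii}(2\tau+2|Y_i|)\le(v_i-Y_i)^2+4sH_{ii}+2D_i .
\]
Also, for every $w$,
\[
\|v-Y\|^2=\|HY-Y\|^2+\|H(\bar Y-Y)\|^2\le\sum_i(\langle w,X_i\rangle-Y_i)^2+\sum_iD_i .
\]
Sum over $i$, take expectations, and divide by $n+1$.
By symmetry and~\eqref{eq:dom}, the expected excess risk is at most $4s\delta+3L_s(0)\le4L_s(\delta)=4f(\delta)$.
\end{proof}

Fix $\beta_{\max}\in(0,1/2]$. The \emph{price of ignorance} is the infimum over learners of $\sup_{\alpha\le\beta_{\max}}\cE(\alpha)/\cE^*(\alpha)$.

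\begin{Corollary}\label{cor:price}
The price of ignorance is at least $\beta_{\max}\kappa(\delta)/544$ and at most $\cO\big(\kappa(\delta)(1+\td/f(\delta))\big)$.
Hence as $n/d\to\infty$, it is $\Theta(\log(n/d))$ for sub-Gaussian labels, and $\Theta\big((n/d)^{2(k-2)/k^2}\big)$ for tails of order $y^{-k}$ with fixed $k>2$.
\end{Corollary}
\begin{proof}
Apply Lemma~\ref{lem:kappa} to the slope in Theorem~\ref{thm:main}(a).
Every learner has $\cE(0)\ge\kappa f(\delta)/136$ or $\cE(\beta_{\max})\ge\kappa\beta_{\max}/136$.
Yet $\cE^*(0)\le4f(\delta)$, and predicting 0 shows that $\cE^*(\beta_{\max})\le1$.

Conversely, the learner with $s=\kappa$ has $\cE(\alpha)\le C\kappa(f(\delta)+\alpha+\td)$, while~\eqref{eq:known} gives $\cE^*(\alpha)\ge\max\{f(\delta),\alpha\}/136$.
In both examples of Section~\ref{sec:sky}, $\td=\cO(f(\delta))$.
\end{proof}

\section{Extensions and limitations}\label{sec:ext}

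Since additive adversaries were harmless above, one may still hope for a universal conversion in Huber's model.
Two examples show that there is none.

Both concern noiseless regression on the line, $Y=wX$, with $\cE^+$ now taken over the stated class.
Both use the following algorithm, which is given $\beta\ge\alpha$.
If more than $\beta n$ observed pairs with $x\ne0$ share a ratio $y/x$, it outputs this slope, and otherwise it outputs 0.
Such a ratio belongs to an untouched sample, so it equals $w$.
Let $p=\Pr(X\ne0)$.
At least $n/2$ samples are untouched, so if $p\ge4\beta$, then by Chernoff's bound $w$ is found except with probability $e^{-np/16}$.
The expected excess risk is therefore at most
\begin{equation}\label{eq:vote}
\E Y^2\ \text{ if }p<4\beta,
\qquad\text{and}\qquad
e^{-np/16}\,\E Y^2\ \text{ if }p\ge4\beta .
\end{equation}

The first example addresses gradient descent, and every other method that returns a parameter.
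The labels are bounded, and the objective is a convex quadratic on $[-1,1]$ with curvature at most 2 and no gradient noise at its minimum.
Rare large covariates are a familiar source of hardness for such methods~\cite{Shamir15,KKM18}. Here they matter only when the level is unknown.

\begin{Theorem}\label{thm:slope}
Consider the noiseless distributions with $|w|\le1$, $\E X^2\le1$, and $|Y|\le1$.
Given $\beta\ge\alpha$, the above algorithm has error at most $4\beta+6/n$.
Yet for every $n$ and $\alpha\le1/2$, every learner that outputs a slope satisfies
\[
\cE^+(0)\ge\alpha/32\qquad\text{or}\qquad\cE^+(\alpha)\ge1/16 .
\]
\end{Theorem}
\begin{proof}
The upper bound follows from~\eqref{eq:vote}, $\E Y^2\le p$, and $pe^{-np/16}\le6/n$.

Under $Q$, let $X=Y$ be 1 with probability $\alpha/4$, and 0 otherwise.
If the output satisfies $\hat w\le1/2$ with $Q^n$-probability at least $1/2$, then $\cE^+(0)\ge\alpha/32$.

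Otherwise, under $P$ let $Y=0$, and let $X$ be $M$ with probability $M^{-2}$ and 0 otherwise.
Mixing $P$ with weight $\alpha/4$ of the point $(1,1)$ yields a distribution within total variation distance $M^{-2}$ of $Q$.
By $(*)$, the adversary can cause $\hat w>1/2$ with probability at least $1/4-n/M^2$.
The risk under $P$ is $\hat w^2$. Let $M\to\infty$.
\end{proof}

Thus any nontrivial protection against level $\beta$, meaning error below $1/16$, costs $\Omega(\beta)$ on perfectly clean data.
For this problem, guessing a bound and paying for it in full is optimal up to a constant factor.

The second example allows arbitrary predictors.
Fix $0<\rho\le1/16$, and let $F(\beta)$ be 0 for $\beta\le\rho/4$ and $2\sqrt\beta$ otherwise.

\begin{Theorem}\label{thm:any}
Consider the noiseless distributions with $\E Y^4\le1$ for which $\Pr(Y\ne0)$ is either 0 or at least $\rho$.
Given $\beta\ge\alpha$, the above algorithm has error at most $F(\beta)+e^{-\rho n/16}$.
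Yet for every $n$, $0<\alpha\le\rho$, and $0<\epsilon\le\sqrt\rho/64$, every learner with $\cE^+(\alpha)\le\epsilon$ has
\[
\cE^+(8\rho)\ge\frac{\alpha}{4096\,\epsilon}.
\]
\end{Theorem}
\begin{proof}
If $Y=0$ almost surely, the algorithm outputs 0.
Otherwise $p\ge\rho$ and $\E Y^2\le\sqrt p$, so~\eqref{eq:vote} gives the upper bound.

Let $M^2=1/(64\epsilon)$, so that $M^{-4}\le\rho$.
Under $P$, let $X=Y$ be 1 with probability $\rho$, $M$ with probability $M^{-4}/2$, and 0 otherwise.
Let $Q$ mix $P$ with weight $\alpha/4$ of the point $(M,0)$, and let $P'$ be $Q$ conditioned on $Y=0$.
Both $P$ and $P'$ are in the class, and $P'(X=M)\ge\alpha/4$.
Moreover, $Q$ is a mixture of $P'$ with outliers of weight $Q(Y\ne0)\le2\rho$.

If $\hat g(M)\le M/2$ with $Q^n$-probability at least $1/2$, then $(*)$ applied to $P$ gives
\[
\cE^+(\alpha)\ge\frac14\cdot\frac1{2M^4}\cdot\frac{M^2}4=2\epsilon,
\]
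a contradiction.
So $\hat g(M)>M/2$ with $Q^n$-probability at least $1/2$, and $(*)$ applied to $P'$ gives
\[
\cE^+(8\rho)\ge\frac14\cdot\frac\alpha4\cdot\frac{M^2}4=\frac\alpha{4096\,\epsilon}.\qedhere
\]
\end{proof}

Taking $\alpha=\rho/(4\theta)$ shows that for any $c$ and $\theta$, guarantee~\eqref{eq:jor}, with $F$ in place of $f$ and $\beta_{\max}=8\rho$, fails for all small $\epsilon$, however large the sample.

These counterexamples all exploit uncertainty about the metric, and some such uncertainty is necessary.
Suppose that the error is a distance $d_P$, and that a known metric $d_0$ satisfies $d_0\le d_P\le Dd_0$.
Running the ball-intersection method of~\cite{JOR22} with $d_0$ returns a point within $d_0$-distance $f(\alpha)$ of the level-$\alpha$ estimate, for $\alpha$ in its grid. Its error is hence at most $(1+D)f(\alpha)$.
Our lower bounds therefore do not extend to well-specified linear regression with well-conditioned covariates.

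Three questions remain.
Our bounds differ by the logarithm in $\td$. This does not affect Corollary~\ref{cor:dich} or the two prices in Corollary~\ref{cor:price}, but for tails lighter than Gaussian we determine the price only up to a logarithmic factor.
The learner in Theorem~\ref{thm:main}(b) solves two non-convex problems, and we do not know whether every tangent can be attained in polynomial time.
Finally, our bounds are specific to the squared loss, and we have not characterized the learning problems for which adversaries that only add samples permit adaptation.

\end{document}
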